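\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Wt}{\widetilde{\mathcal W}}
\newcommand{\Wpol}{W^{\mathrm{pol}}}
\newcommand{\Wsp}{W^{\mathrm{sp}}}
\newcommand{\bfa}{\mathbf a}
\newcommand{\bfb}{\mathbf b}
\newcommand{\bfj}{\mathbf j}
\newcommand{\bfk}{\mathbf k}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bfr}{\mathbf r}
\newcommand{\bka}{{\boldsymbol\kappa}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Cm}[1]{C^{#1}_{\mathrm{mix}}}

\begin{document}
\begin{center}
\textbf{\large A quasi-linear matrix-free algorithm for Hermite Galerkin matrices\\ on hyperbolic crosses}
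\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We study the Galerkin matrix of the potential in the Schr\"odinger equation, for a Hermite basis on a hyperbolic cross of order $K$ in fixed dimension $N$. Brumm's matrix-free algorithm approximates its action with componentwise error $\Oc(K^{-\beta})$ if the potential is a polynomial of degree far below $K$ and the vector decays with order $\beta$. We give an algorithm that needs neither condition. For every real potential that is integrable against an algebraically decaying weight, it applies a real symmetric matrix within $\Oc(K^{-\ln K})$ of the Galerkin matrix in the spectral norm. A product takes $\Oc(K\ln^{2N}K)$ operations in exact arithmetic, once $\Oc(K\ln^{2N-2}K)$ integrals of the potential are known. This number of linear functionals is optimal up to a constant. For a Chebyshev expansion over any downward closed set, the integrals are computed in quasi-linear time. For a potential with bounded continuous mixed derivatives of order $\beta$, quasi-linearly many point values and operations give the Euclidean error $\Oc(K^{-\beta})$ on vectors decaying with order $\beta$, and this exponent is optimal.

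\section*{Introduction}

The subject of this paper is the spatial discretization of
\begin{align}\label{eq:S}
 i\partial_t\psi=-\tfrac12\Delta\psi+V(x,t)\psi,\qquad V(x,t)=\tfrac12\sum_{l=1}^N x_l^2+W(x,t),\qquad x\in\R^N,
\end{align}
by tensor products $\varphi_\bfk$ of Hermite functions. The indices range over the hyperbolic cross $\Kc=\{\bfk\in\N^N:\prod_l(1+k_l)\le K+1\}$, which has $\Oc(K\ln^{N-1}K)$ elements. The Galerkin matrix $\Wc$ of $W$ is in general dense, and a time integrator multiplies it with many vectors. To profit fully from the small basis, one wants each product at a cost close to $|\Kc|$.

Sparse Gauss--Hermite quadrature adapted to the individual entries has at least quadratic cost, and sparse grid collocation loses the Hermitian structure, see \cite{L08}, Chapter III.1. Building on \cite{FGL09}, Brumm \cite{B15} replaces $W$ by a Chebyshev expansion $\Wpol$ over an index set $\Rc$ with univariate degrees at most $R$, and inserts truncated coordinate matrices into it. This takes $\Oc(|\Kc|\sum_{\bfr\in\Rc}|\bfr|)$ operations. His Theorems 1 and 2 bound each component of the error by $\Oc(K^{-\beta})$, provided that
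\begin{align}\label{eq:decay}
 K\gg R\qquad\text{and}\qquad v_\bfk=\Oc\Big(\prod_{l}(1+k_l)^{-\beta}\Big).
\end{align}
The first condition asks for a potential much smoother than the solution. The second can fail for Lanczos vectors, and the resulting perturbation dominates in some of the experiments of \cite{B15}. See also the thesis \cite{B16}, and the Legendre version \cite{BK16}, which again assumes slowly varying coefficients.

Other fast methods have related restrictions. The unidirectional principle \cite{BZ96,BG04} applies a Kronecker product exactly on a reduced index set, but for a sum of products its cost is multiplied by the number of terms. The sparse products of \cite{FNV12}, worked out for Hermite functions in one dimension, converge at algebraic rates that depend on the smoothness of all factors. In chemistry, pruned bases are combined with Smolyak grids \cite{AC09,LN14}, whose accuracy relies on the smoothness of the potential.

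In the present paper, both conditions \eqref{eq:decay} are removed. Let $N$ be fixed, and let $W$ be real with $\int|W(x)|\prod_l(1+|x_l|)^{-p}\,dx<\infty$ for some $p$. We construct a real symmetric matrix $\Wt$ with
\[
 \|\Wc-\Wt\|_2=\Oc(K^{-\ln K})
\]
(Theorem \ref{thm:main}). It is determined by $\Oc(K\ln^{2N-2}K)$ integrals of $W$, which we call weights. Given the weights, it is applied to any vector in $\Oc(K\ln^{2N}K)$ operations. For a Chebyshev expansion over a downward closed set $\Rc$, computing the weights costs $K+|\Rc|$ up to logarithms. Thus the sizes of the basis and of the potential are added, where \cite{B15} multiplies them. If $W$ is known only through point values, bounded continuous mixed derivatives of order $\beta$ suffice for the error $\Oc(K^{-\beta})$ on the vectors in \eqref{eq:decay}, at quasi-linear total cost (Theorem \ref{thm:samples}). This bound is in the Euclidean norm and includes the approximation of $W$. The number of weights and this exponent are both optimal (Theorem \ref{thm:lower}).

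The construction rests on one observation. For $j\ge k$, the univariate product $\varphi_j\varphi_k$ has frequencies of size $\sqrt j$, but it is negligible outside an interval whose length is of size $\sqrt k$. About $\sqrt{jk}$ nodes therefore resolve it, although its polynomial degree is $j+k$. In $N$ dimensions this gives about $\prod_l\sqrt{(1+j_l)(1+k_l)}\le K+1$ nodes for \emph{every} pair $\bfj,\bfk\in\Kc$, and a polylogarithmic number of grids serves all pairs.

The remaining tools are known. The weights are those of product integration at Chebyshev points \cite{SS78}. Grids that depend on a pair of basis functions are used for Gaussians in \cite{V05}. Low-dimensional approximation of products of eigenfunctions is the principle of density fitting, which is analyzed for compact manifolds in \cite{LSS19}. Applying Kronecker products block by block, in an order that keeps intermediate arrays small, is a device from sparse tensor methods \cite{HSS08}. Our sampling uses Smolyak's construction \cite{BG04} on grids that thin out away from the origin, as in \cite{DN24}.

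The results have the following limitations. They are asymptotic in $K$, and the constants grow with $N$ and are not optimized. We count operations in exact arithmetic, and we neither analyze rounding errors nor report experiments. For a general rough potential the weights are assumed to be available. For a fixed polynomial, the algorithm of \cite{B15} is cheaper by a factor $\ln^{N+1}K$; its operation count reaches the order of ours when $\Rc$ is a full cube with $R\approx\ln K$.

Section \ref{sec:space} fixes the setting. Section \ref{sec:alg} describes the algorithm and its cost, and Section \ref{sec:weights} the computation of the weights. The error bounds are proved in Section \ref{sec:error} and the lower bounds in Section \ref{sec:lower}.

\section{Semi-discretization in space}\label{sec:space}

\subsection{Hermite basis}
The functions $\varphi_k(x)=\pi^{-1/4}(2^kk!)^{-1/2}H_k(x)e^{-x^2/2}$, $k\in\N=\{0,1,\dots\}$, form an orthonormal basis of $L^2(\R)$. With $\varphi_{-1}=0$, they obey
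\begin{align}\label{eq:rec}
 x\varphi_k=\sqrt{(k+1)/2}\,\varphi_{k+1}+\sqrt{k/2}\,\varphi_{k-1}.
\end{align}
We use the bound $|\varphi_k|\le1$ on $\R$ and Mehler's formula, see \cite{DLMF}, (18.14.9) and (18.18.28). At the arguments $z=x+iy$ and $\bar z$, the latter reads
\[
 \sum_{k\ge0}\Big(\frac{1-\theta}{1+\theta}\Big)^k|\varphi_k(z)|^2=\frac{1+\theta}{\sqrt{4\pi\theta}}\,e^{-\theta x^2+y^2/\theta},\qquad 0<\theta<1 .
\]
By convexity, $\ln\frac{1+\theta}{1-\theta}\le3\theta$ for $0\le\theta\le\frac12$. Keeping a single term of the series gives
\begin{align}\label{eq:complex}
 |\varphi_k(x+iy)|^2\le\theta^{-1/2}\exp\big(3k\theta-\theta x^2+y^2/\theta\big),\qquad 0<\theta\le\tfrac12 .
\end{align}
In particular,
\begin{align}\label{eq:real}
 |\varphi_k(x)|\le\min\big(1,\,2e^{3k/4-x^2/4}\big),\qquad x\in\R .
\end{align}

\subsection{Galerkin ansatz with reduced index set}
For points and multi-indices alike we write $\br x=\prod_{l=1}^N(1+|x_l|)$, and $|\bfk|=k_1+\dots+k_N$. Let $K\ge3$ be an integer, $\Kc=\{\bfk\in\N^N:\br\bfk\le K+1\}$, and $\varphi_\bfk(x)=\prod_l\varphi_{k_l}(x_l)$. Let $P$ be the orthogonal projection onto the span of the $\varphi_\bfk$, $\bfk\in\Kc$. The Galerkin equations for \eqref{eq:S} are
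\begin{align}\label{eq:gal}
 i\dot c=\big(\Dc+\Wc[W(\cdot,t)]\big)c,\qquad \Wc[W]_{\bfj\bfk}=\int_{\R^N}W\varphi_\bfj\varphi_\bfk\,dx,
\end{align}
with $\Dc=\operatorname{diag}(|\bfk|+N/2)$.

A finite set $\Rc\subset\N^N$ is \emph{downward closed} if it contains, with each $\bfr$, all componentwise smaller indices. In that case
\begin{align}\label{eq:lowerset}
 \br\bfr\le|\Rc|\qquad\text{for all }\bfr\in\Rc .
\end{align}

\subsection{Assumptions on the potential}
Potentials are real-valued. The main result requires only that, for some $p\ge0$,
\[
 [W]_p=\int_{\R^N}|W(x)|\br x^{-p}\,dx<\infty .
\]
This allows jumps, polynomial growth, and Coulomb interactions of particles in $\R^3$. For bounded $W$ we have $[W]_2\le2^N\|W\|_\infty$.

When only point values are used, we assume $W\in\Cm\sigma$ for an integer $\sigma\ge1$. This means that the derivatives $\partial^\bfr W$ with $\max_lr_l\le\sigma$ are continuous and bounded, and $\|W\|_{\Cm\sigma}$ is the largest of their supremum norms. For coefficient vectors we set $|v|_s^2=\sum_\bfk\br\bfk^{2s}|v_\bfk|^2$. Unless stated otherwise, constants in the following sections depend only on $N$, $p$ and $\sigma$.

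\section{The fast algorithm}\label{sec:alg}
The accuracy is governed by a parameter $\lambda$ with
\begin{align}\label{eq:lambda}
 \ln^2K\le\lambda\le3\sqrt K .
\end{align}
The choice $\lambda=\ln^2K$ is admissible for every $K\ge3$.

\subsection{Splitting of the index set}\label{sec:split}
Let $n=\lfloor\log_2(K+1)\rfloor$ and $\Ac=\{\bfa\in\N^N:|\bfa|=n\}$. The blocks
\[
 \Kc_\bfa=\{\bfk\in\Kc:\ 2^{a_l}\le1+k_l<2^{a_l+1}\text{ for }1\le l<N\},\qquad\bfa\in\Ac,
\]
partition $\Kc$. For $\bfk\in\Kc_\bfa$ we also have $1+k_N\le(K+1)2^{a_N-n}<2^{a_N+1}$. Hence $\Kc_\bfa$ lies in the box $\mathcal B_\bfa=\{\bfk:k_l<2^{a_l+1}\text{ for all }l\}$, and
\begin{align}\label{eq:blocks}
 |\mathcal B_\bfa|\le2^N(K+1),\qquad|\Ac|\le(n+1)^{N-1}\le C\lambda^{(N-1)/2}.
\end{align}

\subsection{A grid for each pair of blocks}
For $0\le a,b\le n$, define
\[
 \rho_a=\sqrt{2^{a+1}+\lambda},\qquad u_{ab}=\min(\rho_a,\rho_b),\qquad I_{ab}=[-3u_{ab},3u_{ab}],\qquad M_{ab}=\lceil22\rho_a\rho_b\rceil .
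\]
On $I_{ab}$ we take the Chebyshev points $\xi^{ab}_m=3u_{ab}\cos(m\pi/M_{ab})$, $0\le m\le M_{ab}$. Let $\ell^{ab}_m$ be the corresponding Lagrange polynomials on $I_{ab}$, \emph{extended by zero} to $\R$. For $\bfa,\bfb\in\Ac$, the nodes and weights are
\[
 \xi^{\bfa\bfb}_\bfm=\big(\xi^{a_lb_l}_{m_l}\big)_{l=1}^N,\qquad
 \omega^{\bfa\bfb}_\bfm=\int_{\R^N}W(x)\prod_{l=1}^N\ell^{a_lb_l}_{m_l}(x_l)\,dx,\qquad 0\le m_l\le M_{a_lb_l}.
\]
We approximate the Galerkin matrix by
\begin{align}\label{eq:Wt}
 \Wt[W]_{\bfj\bfk}=\sum_\bfm\omega^{\bfa\bfb}_\bfm\,\varphi_\bfj(\xi^{\bfa\bfb}_\bfm)\,\varphi_\bfk(\xi^{\bfa\bfb}_\bfm),\qquad\bfj\in\Kc_\bfa,\ \bfk\in\Kc_\bfb .
\end{align}
Exchanging $\bfa$ and $\bfb$ changes neither nodes nor weights, so $\Wt[W]$ is real symmetric.

\subsection{Algorithmic description}
Given the weights and $v\in\C^\Kc$, start from $y=0$ and do the following for each $(\bfa,\bfb)\in\Ac^2$.
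\begin{itemize}
 \item[(1)] Evaluate $f_\bfm=\sum_{\bfk\in\Kc_\bfb}v_\bfk\varphi_\bfk(\xi^{\bfa\bfb}_\bfm)$ for all $\bfm$.
 \item[(2)] Replace $f_\bfm$ by $\omega^{\bfa\bfb}_\bfm f_\bfm$.
 \item[(3)] Add $\sum_\bfm f_\bfm\varphi_\bfj(\xi^{\bfa\bfb}_\bfm)$ to $y_\bfj$ for all $\bfj\in\Kc_\bfa$.
\end{itemize}
The result is $y=\Wt[W]v$. In step (1) we pad the block of $v$ with zeros to $\mathcal B_\bfb$, and in step (3) we compute the sums on all of $\mathcal B_\bfa$. Both steps are then Kronecker products of univariate maps.

\subsection{Computational complexity}
We count exact arithmetic operations on complex numbers, and an evaluation of an elementary function counts as one operation. We use three standard facts.
\begin{itemize}
 \item[(F1)] For polynomials of degree less than $d$ in the monomial basis, multiplication, evaluation at $d$ points and interpolation in $d$ points take $\Oc(d\ln^2(2d))$ operations (\cite{GG13}, Chapters 8 and 10).
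 \item[(F2)] The same bound holds for converting a Hermite or Chebyshev expansion with $d$ terms to the monomial basis \cite{BSS10}.
 \item[(F3)] If a linear algorithm applies an $m\times d$ matrix in $s$ operations, then one applies its transpose in $\Oc(s+m+d)$ operations (\cite{BCS97}, Chapter 13).
\end{itemize}
The algorithms in (F1) and (F2) are linear in the data when the points, or one factor, are fixed. Consequently an $m\times d$ matrix $(\varphi_k(\xi_i))_{i<m,\,k<d}$ and its transpose are applied in $\Oc((m+d)\ln^2(m+d))$ operations.

\begin{lemma}\label{lem:kron}
Let $F_l$, $1\le l\le N$, be $m_l\times d_l$ matrices that can be applied in $\gamma(m_l+d_l)$ operations. Then $F_1\otimes\dots\otimes F_N$ can be applied in $2\gamma N\max(\prod_lm_l,\prod_ld_l)$ operations.
\end{lemma}
\begin{proof}
Apply one factor at a time, beginning with those for which $m_l\le d_l$. The size of the array first decreases and then increases, so it never exceeds the stated maximum. Applying $F_l$ to an array of size $s$ costs $\gamma(m_l+d_l)s/d_l$, which is $\gamma$ times the sum of the sizes before and after the step.
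\end{proof}

\begin{lemma}\label{lem:cost}
The total number of nodes is $\Oc(K\lambda^{N-1})$. Given the weights, the algorithm takes $\Oc(K\lambda^{N-1}\ln^2K)$ operations.
\end{lemma}
\begin{proof}
\textit{Number of nodes:} Since $M_{ab}+1\le23\rho_a\rho_b$, there are at most $23^NZ^2$ nodes, where
\[
 Z=\sum_{\bfa\in\Ac}\prod_l\rho_{a_l}\le2^{N/2}\sum_{E\subseteq\{1,\dots,N\}}\lambda^{(N-|E|)/2}\sum_{\bfa\in\Ac}\prod_{l\in E}2^{a_l/2}.
\]
Let $E\ne\emptyset$. The last product equals $2^{n/2}\prod_{l\notin E}2^{-a_l/2}$, and each choice of $(a_l)_{l\notin E}$ has at most $(n+1)^{|E|-1}$ completions in $\Ac$. Summing geometric series and using $n+1\le C\sqrt\lambda$, we find that $E$ contributes $\Oc(\sqrt K\lambda^{(N-1)/2})$. The empty set contributes $\Oc(\lambda^{N/2}(n+1)^{N-1})$, which obeys the same bound because $\lambda\le3\sqrt K$. Hence $Z^2=\Oc(K\lambda^{N-1})$.

\textit{Number of operations:} All univariate sizes are $\Oc(K)$, so Lemma \ref{lem:kron} applies with $\gamma=\Oc(\ln^2K)$. A pair $(\bfa,\bfb)$ costs $\Oc\big((K+\prod_l(M_{a_lb_l}+1))\ln^2K\big)$. By \eqref{eq:blocks} there are $\Oc(\lambda^{N-1})$ pairs, and summation gives the claim.
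\end{proof}

\section{Computation of the weights}\label{sec:weights}

\subsection{Polynomial and piecewise polynomial potentials}
Let $\chi_J$ be the indicator function of $J$ and $T_r$ the Chebyshev polynomial of degree $r$. We consider univariate families $(B_r)_{0\le r<d}$ of two types:
\begin{itemize}
 \item[(i)] $B_r(x)=T_r(x/L)\chi_J(x)$, where $L>0$ and $J$ is an interval, possibly $\R$;
 \item[(ii)] the functions $x^s\chi_J(x)$, where $0\le s<\sigma$ and $J$ runs through $d/\sigma$ intervals.
\end{itemize}

\begin{lemma}\label{lem:weights}
Let $W(x)=\sum_\bfr\alpha_\bfr\prod_lB^{(l)}_{r_l}(x_l)$, $0\le r_l<d_l$, where each family is of type (i) or (ii). Put $D=\prod_ld_l$. Then all weights are computed from the $\alpha_\bfr$ in $\Oc((K+D)\lambda^{N-1}\ln^2(K+D))$ operations.
\end{lemma}
\begin{proof}
We have $\omega^{\bfa\bfb}=(F_1\otimes\dots\otimes F_N)\alpha$, where each factor has the form $F_{mr}=\int B_r\ell_m\,dx$ for a grid of $M+1$ points on an interval $I$. We show that $F^{\mathrm T}$ is applied in $\Oc((M+d)\ln^2(M+d))$ operations. Given $y$, interpolation yields the monomial coefficients $g_k$ of $g=\sum_my_m\ell_m$ on $I$. It remains to find the numbers $\int_IB_rg\,dx$.

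For type (i), the integrals $\int_{I\cap J}x^rg\,dx=\sum_kg_k\int_{I\cap J}x^{k+r}dx$ form a Hankel matrix-vector product, which is one polynomial multiplication. Scaling by $L^{-r}$ and transposing the conversion (F2) gives the result. For type (ii), we evaluate primitives of the $\sigma$ polynomials $x^sg$ at the endpoints of all intervals $I\cap J$.

By (F3), $F$ is applied at the same order of cost. Now use Lemma \ref{lem:kron}, and sum over the $\Oc(\lambda^{N-1})$ pairs with the node count of Lemma \ref{lem:cost}.
\end{proof}

Let $\Wpol(x)=\sum_{\bfr\in\Rc}\alpha_\bfr\prod_lT_{r_l}(x_l/L)$ with $\Rc$ downward closed, and let $\Omega=[-L,L]^N$. By \eqref{eq:lowerset} and Section \ref{sec:split}, $\Rc$ splits into $\Oc(\ln^{N-1}(2|\Rc|))$ blocks, each in a box with at most $2^N|\Rc|$ elements. The weights are linear in $W$. Those of $\Wpol$, or of $\chi_\Omega\Wpol$, are therefore obtained in
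\begin{align}\label{eq:polcost}
 \Oc\big((K+|\Rc|)\,\lambda^{N-1}\ln^{N+1}(K+|\Rc|)\big)
\end{align}
operations, with no relation between $K$, $R$ and $L$.

\subsection{Potentials given by point values}\label{sec:sample}
Let $W\in\Cm\sigma$, $\lambda=\ln^2K$, and $q=\lceil\log_2(K\ln^{2N}K)\rceil$. The points $0,\pm1,\pm2,\pm4,\dots$ cut $[-2^q,2^q)$ into $2(q+1)$ half-open \emph{cells}. The length of a cell $J$ satisfies
\begin{align}\label{eq:cell}
 1\le|J|\le1+|x|,\qquad x\in J .
\end{align}
For $\kappa\in\N$, divide each cell into $2^\kappa$ equal half-open pieces. Let $Q_\kappa g$ interpolate $g$ on each piece by a polynomial of degree less than $\sigma$, at the $\sigma$ interior points that divide the piece equally. Let $Q_\kappa g=0$ outside $[-2^q,2^q)$. Put $\Delta_0=Q_0$ and $\Delta_\kappa=Q_\kappa-Q_{\kappa-1}$ for $\kappa\ge1$, and define
\[
 \Wsp=\sum_{|\bka|\le q}\Delta_\bka W,\qquad\Delta_\bka=\Delta_{\kappa_1}\otimes\dots\otimes\Delta_{\kappa_N}.
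\]
Each $\Delta_\bka W$ is as in Lemma \ref{lem:weights}, of type (ii), with $D=\Oc(q^N2^{|\bka|})$. Each of its coefficients is computed from $\Oc(1)$ values of $W$. There are $\Oc(q^N)$ terms, and their sizes add up to $\Oc(q^{2N-1}2^q)$. The weights of $\Wsp$ thus require
\begin{align}\label{eq:spcost}
 \Oc(K\ln^{4N-1}K)\text{ values of }W\qquad\text{and}\qquad\Oc(K\ln^{6N-1}K)\text{ operations.}
\end{align}

\section{Error analysis}\label{sec:error}

\subsection{Preliminaries}
The following lemma makes the observation from the introduction precise.

\begin{lemma}\label{lem:1d}
Let $j<2^{a+1}$, $k<2^{b+1}$, $f=\varphi_j\varphi_k$, and $g=\sum_mf(\xi^{ab}_m)\ell^{ab}_m$. Then
\[
 |f(x)-g(x)|\le4e^{-2\lambda}e^{-x^2/36}\qquad\text{for all }x\in\R .
\]
\end{lemma}
\begin{proof}
By symmetry, assume $b\le a$. Write $u=\rho_b$ and $w=\rho_a$. Then $1\le u\le w$, $k+\lambda\le u^2$, and $j,k\le w^2$.

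\textit{Outside the interval:} For $|x|>3u$ we have $g(x)=0$ and
\[
 x^2/4\ge2u^2+x^2/36\ge2k+2\lambda+x^2/36 .
\]
The claim follows from $|\varphi_j|\le1$ and the bound \eqref{eq:real} for $\varphi_k$.

\textit{Inside the interval:} Consider the ellipse with foci $\pm1$ whose semi-axes have sum $2$. If a function is analytic inside it and bounded there by $\Gamma$, its interpolant in $M+1$ Chebyshev points has error at most $4\Gamma2^{-M}$ on $[-1,1]$ (\cite{T13}, Theorem 8.2). After scaling by $3u$, this ellipse lies in the strip $|\operatorname{Im}z|\le9u/4$. In the strip, \eqref{eq:complex} with $\theta=u/(2w)$ gives
\[
 |f(z)|\le(2w/u)^{1/2}\exp\big(\tfrac32uw+\tfrac{81}8uw\big)\le\exp\big(\tfrac{97}8uw\big),
\]
where we used $2w/u\le2uw\le e^{uw}$. Since $M_{ab}\ge22uw$ and $22\ln2>\frac{97}8+3$, the error on $I_{ab}$ is at most $4e^{-3uw}$. Finally, $3uw\ge3u^2\ge2\lambda+x^2/9$ for $x\in I_{ab}$.
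\end{proof}

\subsection{Error due to quadrature}

\begin{theorem}\label{thm:main}
Let $K\ge3$, let $\lambda$ satisfy \eqref{eq:lambda}, and let $W$ be real with $[W]_p<\infty$. Then the real symmetric matrix \eqref{eq:Wt} satisfies
\[
 \big\|\Wc[W]-\Wt[W]\big\|_2\le C(N,p)\,e^{-\lambda}\,[W]_p .
\]
It is determined by $\Oc(K\lambda^{N-1})$ weights, and given these it is applied to any vector in $\Oc(K\lambda^{N-1}\ln^2K)$ operations. In particular, $\lambda=\ln^2K$ gives the error $C(N,p)K^{-\ln K}[W]_p$ with $\Oc(K\ln^{2N-2}K)$ weights and $\Oc(K\ln^{2N}K)$ operations.
\end{theorem}
\begin{proof}
The counts are those of Lemma \ref{lem:cost}.

\textit{Representation of an entry:} Let $\bfj\in\Kc_\bfa$ and $\bfk\in\Kc_\bfb$. Put $f_l=\varphi_{j_l}\varphi_{k_l}$, and let $g_l$ be its interpolant from Lemma \ref{lem:1d} for the pair $(a_l,b_l)$. By the definition of the weights,
\[
 E_{\bfj\bfk}:=\big(\Wc[W]-\Wt[W]\big)_{\bfj\bfk}=\int_{\R^N}W(x)\Big(\prod_lf_l(x_l)-\prod_lg_l(x_l)\Big)dx .
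\]

\textit{Univariate bounds:} Let $\|f\|_*=\sup_{x\in\R}(1+|x|)^p|f(x)|$. Lemma \ref{lem:1d} gives $\|f_l-g_l\|_*\le Ce^{-2\lambda}$. By \eqref{eq:real}, we have $|f_l|\le1$ everywhere and $|f_l(x)|\le2e^{-x^2/8}$ for $x^2\ge6j_l$. Thus $\|f_l\|_*$, and hence also $\|g_l\|_*$, is at most $C(1+j_l)^{p/2}$.

\textit{Error accumulation:} We use the identity
\[
 \prod_lf_l-\prod_lg_l=\sum_{l=1}^Ng_1\cdots g_{l-1}\,(f_l-g_l)\,f_{l+1}\cdots f_N,
\]
in which each factor depends on its own variable. It yields $|E_{\bfj\bfk}|\le Ce^{-2\lambda}\br\bfj^{p/2}[W]_p$. The spectral norm is at most $|\Kc|\le CK^2$ times the largest modulus of an entry, so
\[
 \|E\|_2\le CK^{2+p/2}e^{-2\lambda}[W]_p .
\]
For real $s$ we have $K^s\le e^{s^2/4}e^{\ln^2K}\le e^{s^2/4}e^\lambda$. Taking $s=2+p/2$ completes the proof.
\end{proof}

\textit{Remarks:} (a) The matrix approximated in \cite{B15} is $\Wc[\Wpol]$. Theorem \ref{thm:main} applies to it with $p=R+2$, and the weights cost \eqref{eq:polcost} if $\Rc$ is downward closed. If the polynomial is used only on its interpolation cube, the error is at most $C(N)e^{-\lambda}\sup_\Omega|\Wpol|$ for the potential $\chi_\Omega\Wpol$, uniformly in $R$ and $L$.

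(b) By \eqref{eq:lowerset}, the Galerkin matrix over any downward closed set $\Kc'$ is a principal submatrix of the one over $\Kc$ with $K=\max(3,|\Kc'|)$. The theorem therefore holds for all such sets, with this value of $K$.

(c) Insertion of coordinate matrices admits no such bound. Take $\Wpol=T_2(x_1/L)$ with $L=\sqrt{2(K+1)}+1$, as allowed in \cite{B15}. By \eqref{eq:rec}, insertion misses the diagonal entry at $(K,0,\dots,0)$ by $(K+1)/L^2$, which tends to $\frac12$.

(d) The spatial decay of the Hermite functions is essential to our argument. In a Fourier basis with $N=3$, let $d=\lfloor\sqrt K\rfloor$, $W=\sum_{0\le b,c<d}A_{bc}e^{i(bx_2-cx_3)}$, and $v_{(a,0,c)}=B_{ca}$ for $0\le a,c<d$, with all other entries zero. The Galerkin product has the entry $(AB)_{ba}$ at the index $(a,b,0)$. On a Fourier hyperbolic cross, the problem thus contains the multiplication of two $d\times d$ matrices.

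\subsection{Error due to sampling of the potential}

\begin{theorem}\label{thm:samples}
Let $W\in\Cm\sigma$ be real, $K\ge3$, and $\lambda=\ln^2K$. The matrix $\Wt[\Wsp]$ is set up at the cost \eqref{eq:spcost} and applied in $\Oc(K\ln^{2N}K)$ operations. For every $v\in\C^\Kc$,
\begin{align}\label{eq:sperr}
 \big\|\big(\Wc[W]-\Wt[\Wsp]\big)v\big\|_2\le C(N,\sigma)\,\|W\|_{\Cm\sigma}\,K^{-\sigma}(\ln K)^{-N}\,|v|_{\sigma/2}.
\end{align}
If $|v_\bfk|\le\br\bfk^{-\beta}$ with $2\beta\ge\sigma+1$, in particular with $\beta=\sigma$, the error is at most $C\|W\|_{\Cm\sigma}K^{-\sigma}$. For arbitrary $v$ it is at most $C\|W\|_{\Cm\sigma}K^{-\sigma/2}\|v\|_2$.
\end{theorem}
\begin{proof}
We may assume $\|W\|_{\Cm\sigma}=1$. Put $\varepsilon=K^{-\sigma}(\ln K)^{-N}$.

\textit{Pointwise error:} On a cell $J$, the interpolation remainder formula gives
\[
 \sup_J|\Delta_\kappa g|\le C(2^{-\kappa}|J|)^\sigma\sup_J|g^{(\sigma)}|,\qquad\kappa\ge1,
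\]
and we also have $\sup_J|\Delta_0g|\le C\sup_J|g|$. Interpolation in one variable commutes with differentiation in another. Applying these bounds in each variable in turn and using \eqref{eq:cell}, we get
\[
 |\Delta_\bka W(x)|\le C2^{-\sigma|\bka|}\br x^\sigma,\qquad x\in[-2^q,2^q)^N .
\]
On this cube, $\sum_\bka\Delta_\bka W$ converges absolutely. Its sum is $W$, since the partial sums $(Q_\kappa\otimes\dots\otimes Q_\kappa)W$ tend to $W$ by continuity. The terms omitted in $\Wsp$ are controlled by
\[
 \sum_{|\bka|>q}2^{-\sigma|\bka|}\le Cq^{N-1}2^{-\sigma q}\le C\varepsilon .
\]
Outside the cube, $\Wsp=0$ and $|W(x)|\le1\le2^{-\sigma q}\br x^\sigma$. Hence
\begin{align}\label{eq:pointwise}
 |W(x)-\Wsp(x)|\le C\varepsilon\br x^\sigma\qquad\text{for all }x\in\R^N .
\end{align}

\textit{Action on a vector:} Let $\psi_v=\sum_\bfk v_\bfk\varphi_\bfk$. We have $\br x^\sigma\le C\sum_\bfr|x^\bfr|$, with the sum over $\max_lr_l\le\sigma$. By \eqref{eq:rec}, multiplication by such an $x^\bfr$ acts on Hermite coefficients as a sum of $2^{|\bfr|}$ weighted index shifts, with factors at most $C\br\bfk^{\sigma/2}$. Thus $\|\br x^\sigma\psi_v\|_{L^2}\le C|v|_{\sigma/2}$. Bessel's inequality and \eqref{eq:pointwise} give
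\[
 \|\Wc[W-\Wsp]v\|_2\le\|(W-\Wsp)\psi_v\|_{L^2}\le C\varepsilon|v|_{\sigma/2}.
\]
By \eqref{eq:pointwise} we also have $[\Wsp]_{\sigma+2}\le C$. Theorem \ref{thm:main} then gives $\|\Wc[\Wsp]-\Wt[\Wsp]\|_2\le CK^{-\ln K}\le C\varepsilon$, and \eqref{eq:sperr} follows.

\textit{Special cases:} Under the decay assumption, $|v|_{\sigma/2}^2\le\sum_{\bfk\in\Kc}\br\bfk^{-1}\le C\ln^NK$. For arbitrary $v$, we use $|v|_{\sigma/2}\le(K+1)^{\sigma/2}\|v\|_2$.
\end{proof}

\subsection{Error in the propagated solution}
Since $\Wt$ is symmetric, the bounds carry over to the dynamics with linear growth in time. Consider
\begin{align}\label{eq:ode}
 i\dot{\tilde c}=\big(\Dc+\Wt(t)\big)\tilde c,\qquad 0\le t\le T .
\end{align}

\begin{theorem}\label{thm:time}
\textup{(a)} Let $t\mapsto W(\cdot,t)$ be continuous in the norm $[\,\cdot\,]_p$, and let $\Wt(t)=\Wt[W(\cdot,t)]$. If $c$ solves \eqref{eq:gal} and $\tilde c(0)=c(0)$, then
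\[
 \|\tilde c(t)-c(t)\|_2\le C(N,p)\,e^{-\lambda}\,\|c(0)\|_2\int_0^t[W(\cdot,s)]_p\,ds .
\]
\textup{(b)} Let $t\mapsto W(\cdot,t)$ be continuous in $\Cm\sigma$, and let $\Wt(t)=\Wt[\Wsp(\cdot,t)]$ with $\lambda=\ln^2K$. Let $\psi\in C([0,T],L^2)$ solve \eqref{eq:S}, and suppose that its Hermite coefficients satisfy $|\hat\psi(t)|_\sigma\le\Gamma$ on $[0,T]$. If $\tilde c(0)=\hat\psi(0)|_\Kc$, then
\[
 \Big\|\sum_{\bfk\in\Kc}\tilde c_\bfk(t)\varphi_\bfk-\psi(t)\Big\|_{L^2}\le\Big(1+C(N,\sigma)\,t\max_{s\le t}\|W(\cdot,s)\|_{\Cm\sigma}\Big)\Gamma K^{-\sigma}.
\]
\end{theorem}
\begin{proof}
The propagator of \eqref{eq:ode} is unitary. If $i\dot y=(\Dc+\Wt)y+\delta$ and $y(0)=\tilde c(0)$, variation of constants gives $\|y(t)-\tilde c(t)\|_2\le\int_0^t\|\delta(s)\|_2\,ds$.

For (a), take $y=c$. Its norm is constant, and Theorem \ref{thm:main} bounds $\delta=(\Wc-\Wt)c$.

For (b), take $y=\hat\psi|_\Kc$. Testing \eqref{eq:S} with $\varphi_\bfj$, $\bfj\in\Kc$, gives
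\[
 \delta_\bfj=\big((\Wc-\Wt)y\big)_\bfj+\int W\,(\psi-P\psi)\,\varphi_\bfj\,dx .
\]
The claim follows from \eqref{eq:sperr}, Bessel's inequality, and $\|\psi-P\psi\|_{L^2}\le\Gamma K^{-\sigma}$.
\end{proof}

In exact arithmetic, a Lanczos process that uses our algorithm is an unperturbed Lanczos process for the symmetric matrix $\Dc+\Wt(t)$. No decay of the Lanczos vectors is needed.

\section{Lower bounds}\label{sec:lower}
The weights are linear functionals of $W$. We now show that their number cannot be reduced by more than a constant factor, even for the much lower accuracy $K^{-2}$. We also show that the exponent in the bound $\Oc(K^{-\sigma})$ of Theorem \ref{thm:samples} cannot be raised with quasi-linearly many point values. The second statement is the classical bump function argument, see \cite{N88}.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, and let $F$ be any map from $\R^d$ to matrices indexed over $\Kc$.

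\textup{(a)} There are $c_0>0$ and $K_0$, depending only on $N$, with the following property. Let $K\ge K_0$ and $d<c_0K\ln^{2N-2}K$, and let $\Lambda$ be a linear map from the real Schwartz functions to $\R^d$. Then some real Schwartz function $W$ satisfies
\[
 \|\Wc[W]-F(\Lambda W)\|_2>K^{-2}\|W\|_\infty .
\]

\textup{(b)} Let $\Lambda W$ consist of the values of $W$ at $d$ given points, and let $v$ be the unit vector with index $\mathbf 0$. Then some $W$ with $\|W\|_{\Cm\sigma}\le1$ satisfies $\|(\Wc[W]-F(\Lambda W))v\|_2\ge c_1d^{-\sigma}$, where $c_1>0$ depends only on $\sigma$.
\end{theorem}
\begin{proof}
If $\Lambda W=0$, then $W$ and $-W$ produce the same output $F(0)$. By the triangle inequality, it suffices to find $W$ with $\Lambda W=0$ for which $\|\Wc[W]\|_2$, respectively $\|\Wc[W]v\|_2$, obeys the stated lower bound. We begin with (a), and take $K$ large.

\textit{A lattice set:} Fix $h=h(N)\ge1$ with $\sum_{z\in\mathbb Z^{2N}\setminus\{0\}}e^{-h^2\|z\|_2^2/8}\le\frac12$. Let
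\[
 \Sc=\Big\{s\in(h\N)^N:\ \min_ls_l\ge K^{1/(4N)},\ \prod_ls_l\le2^{-N}\sqrt K\Big\}.
\]
The count for hyperbolic crosses gives $|\Sc|\le C\sqrt K\ln^{N-1}K$. For the converse, choose $s_1,\dots,s_{N-1}$ in $[K^{1/(4N)},K^{1/(2N)}]$. The upper limit $2^{-N}\sqrt K/(s_1\cdots s_{N-1})$ for $s_N$ is then at least $2^{-N}K^{1/(2N)}$, so $s_N$ has at least $c\sqrt K/(s_1\cdots s_{N-1})$ admissible values. Summation over $s_1,\dots,s_{N-1}$ yields $|\Sc|^2\ge c_0K\ln^{2N-2}K$ for some $c_0>0$.

\textit{Gaussians close to the Galerkin space:} The unit vector
\[
 g_{x,\xi}(y)=\pi^{-N/4}\exp\big(-\tfrac12\|y-x\|_2^2+i\xi\cdot y\big)
\]
has squared Hermite coefficients $|(g_{x,\xi},\varphi_\bfk)|^2=\prod_le^{-\mu_l}\mu_l^{k_l}/k_l!$ with $\mu_l=\frac12(x_l^2+\xi_l^2)$, by the generating function of the Hermite polynomials. For $\nu=(s,s')\in\Sc^2$, let $x$ be the componentwise minimum of $s$ and $s'$, and set $g_\nu=g_{x,s-x}$ and $g'_\nu=g_{x,s'-x}$.

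For $g_\nu$ we have $\mu_l\le s_l^2/2$. By Markov's inequality for $e^Y$, a Poisson variable $Y$ with mean $\mu_l$ exceeds $2s_l^2$ with probability at most $\exp(-2s_l^2+(e-1)\mu_l)\le e^{-s_l^2}$. If $k_l\le2s_l^2$ for all $l$, then $\br\bfk\le\prod_l3s_l^2\le K$, so $\bfk\in\Kc$. The same argument applies to $g'_\nu$. Hence
\begin{align}\label{eq:close}
 \|g_\nu-Pg_\nu\|_{L^2},\ \|g'_\nu-Pg'_\nu\|_{L^2}\le\delta:=\sqrt N\exp\big(-\tfrac12K^{1/(2N)}\big).
\end{align}

\textit{Almost orthogonal products:} With $\eta=s-s'$, put
\[
 f_\nu(y)=g_\nu(y)\overline{g'_\nu(y)}=\pi^{-N/2}\exp\big(-\|y-x\|_2^2+i\eta\cdot y\big).
\]
The map $\nu\mapsto(x,\eta)\in(h\mathbb Z)^{2N}$ is injective, since $s_l=x_l+\max(\eta_l,0)$ and $s'=s-\eta$. For a second index $\tilde\nu$ with parameters $(\tilde x,\tilde\eta)$, a Gaussian integral gives
\[
 |(f_\nu,f_{\tilde\nu})|=(2\pi)^{-N/2}\exp\big(-\tfrac12\|x-\tilde x\|_2^2-\tfrac18\|\eta-\tilde\eta\|_2^2\big).
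\]

\textit{A potential with $\Lambda W=0$:} Extend $\Lambda$ complex-linearly. Since $d<|\Sc|^2$, there is $U=\sum_\nu\gamma_\nu\overline{f_\nu}$ with $\Lambda U=0$ and $\max_\nu|\gamma_\nu|=1$. Fix $\nu$ with $|\gamma_\nu|=1$. The choice of $h$ implies $|\int Uf_\nu|\ge\frac12(2\pi)^{-N/2}$. Both the real and the imaginary part of $U$ are annihilated by $\Lambda$, and one of them, which we call $W$, satisfies
\[
 |(Wg_\nu,g'_\nu)|\ge\tfrac14(2\pi)^{-N/2},\qquad\|W\|_\infty\le|\Sc|^2\le CK\ln^{2N-2}K .
\]
By \eqref{eq:close},
\[
 \|\Wc[W]\|_2\ge|(WPg_\nu,Pg'_\nu)|\ge\tfrac14(2\pi)^{-N/2}-2\delta|\Sc|^2 .
\]
As $K\to\infty$, the right-hand side tends to a positive constant, while $K^{-2}|\Sc|^2$ tends to zero. This proves (a).

\textit{Point values:} Divide $[0,1]$ into $2d$ equal intervals. At least $d$ of them contain no first coordinate of a sampling point in their interior. On each of these, place a rescaled copy of a fixed smooth nonnegative bump, of height $cd^{-\sigma}$. For small $c=c(\sigma)$, their sum $W=W(x_1)$ satisfies $\|W\|_{\Cm\sigma}\le1$ and $\Lambda W=0$. Moreover, $\Wc[W]_{\mathbf{00}}=\pi^{-1/2}\int_0^1We^{-x_1^2}dx_1\ge c_1d^{-\sigma}$, which proves (b).
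\end{proof}

\section*{Conclusion}
In fixed dimension and exact arithmetic, the Hermite Galerkin matrix on a hyperbolic cross can be applied in quasi-linear time with a superalgebraically small error in the spectral norm, once the weights are known. This requires only weighted integrability of the potential and no condition on the vector, and it preserves symmetry. The weights themselves take quasi-linear time for Chebyshev expansions over downward closed sets. For potentials in $\Cm\sigma$ given by point values, the method attains the optimal exponent $\sigma$ on sufficiently decaying vectors. The number of weights is optimal in order, and the cost of a product exceeds it only by the factor $\ln^2K$ of the univariate transforms. The behavior in floating point arithmetic, and the best constants in the choice of the grids, remain to be studied.

\begin{thebibliography}{99}
\bibitem{AC09} G. Avila and T. Carrington, \emph{Nonproduct quadrature grids for solving the vibrational Schr\"odinger equation}, J. Chem. Phys., 131 (2009), 174103.
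\bibitem{BZ96} R. Balder and Ch. Zenger, \emph{The solution of multidimensional real Helmholtz equations on sparse grids}, SIAM J. Sci. Comput., 17 (1996), pp.~631--646.
\bibitem{BSS10} A. Bostan, B. Salvy, and \'E. Schost, \emph{Fast conversion algorithms for orthogonal polynomials}, Linear Algebra Appl., 432 (2010), pp.~249--258.
\bibitem{B15} B. Brumm, \emph{A fast matrix-free algorithm for spectral approximations to the Schr\"odinger equation}, SIAM J. Sci. Comput., 37 (2015), pp.~A2003--A2025. Theorem numbers refer to arXiv:1403.3511.
\bibitem{B16} B. Brumm, \emph{A Fast Matrix-Free Algorithm for Spectral Approximations to High-Dimensional Partial Differential Equations}, PhD thesis, Universit\"at T\"ubingen, 2016.
\bibitem{BK16} B. Brumm and E. Kieri, \emph{A matrix-free Legendre spectral method for initial-boundary value problems}, Electron. Trans. Numer. Anal., 45 (2016), pp.~283--304.
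\bibitem{BG04} H.-J. Bungartz and M. Griebel, \emph{Sparse grids}, Acta Numerica, 13 (2004), pp.~147--269.
\bibitem{BCS97} P. B\"urgisser, M. Clausen, and M.A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, Berlin, 1997.
\bibitem{DN24} D. D\~ung and V.K. Nguyen, \emph{Optimal numerical integration and approximation of functions on $\R^d$ equipped with Gaussian measure}, IMA J. Numer. Anal., 44 (2024), pp.~1242--1267.
\bibitem{FGL09} E. Faou, V. Gradinaru, and Ch. Lubich, \emph{Computing semiclassical quantum dynamics with Hagedorn wavepackets}, SIAM J. Sci. Comput., 31 (2009), pp.~3027--3041.
\bibitem{FNV12} E. Faou, F. Nobile, and Ch. Vuillot, \emph{Sparse spectral approximations for computing polynomial functionals}, arXiv:1207.3728, 2012.
\bibitem{GG13} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.
\bibitem{HSS08} H. Harbrecht, R. Schneider, and Ch. Schwab, \emph{Multilevel frames for sparse tensor product spaces}, Numer. Math., 110 (2008), pp.~199--220.
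\bibitem{LN14} D. Lauvergnat and A. Nauts, \emph{Quantum dynamics with sparse grids: a combination of Smolyak scheme and cubature. Application to methanol in full dimensionality}, Spectrochim. Acta A, 119 (2014), pp.~18--25.
\bibitem{LSS19} J. Lu, C.D. Sogge, and S. Steinerberger, \emph{Approximating pointwise products of Laplacian eigenfunctions}, J. Funct. Anal., 277 (2019), pp.~3271--3282.
\bibitem{L08} Ch. Lubich, \emph{From Quantum to Classical Molecular Dynamics: Reduced Models and Numerical Analysis}, Europ. Math. Soc., Zurich, 2008.
\bibitem{N88} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, Berlin, 1988.
\bibitem{DLMF} F.W.J. Olver et al., eds., \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
\bibitem{SS78} I.H. Sloan and W.E. Smith, \emph{Product-integration with the Clenshaw--Curtis and related points}, Numer. Math., 30 (1978), pp.~415--428.
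\bibitem{T13} L.N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, Philadelphia, 2013.
\bibitem{V05} J. VandeVondele et al., \emph{Quickstep: fast and accurate density functional calculations using a mixed Gaussian and plane waves approach}, Comput. Phys. Commun., 167 (2005), pp.~103--128.
\end{thebibliography}
\end{document}
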